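# First-Order Rigidity of Observers for Invariant Systems on Lie Groups with Biased Input Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khosravian, Trumpf, Mahony and Lageman estimate the input bias of an invariant system on a Lie group by integrating the differential of an invariant cost through a constant symmetric gain. We ask on which groups there is any alternative. We consider time-invariant observers that have the same state space as the system and whose linearized gains grow sublinearly in the input. We require stability along every periodic trajectory and exponential stability at one rest position, and assume no invariance or Lyapunov structure. We prove that the bias estimator of every such observer is generated, to first order, by an invariant cost if and only if the Lie algebra is simple. For groups with compact Levi factor, we prove that every such observer is, to first order, a cascade of cost-generated ones if and only if the complexified adjoint representation has no composition factor of dimension one or two. The two-dimensional exception comes from a quaternionic bias estimator. For pose estimation on $\mathsf{SE}(3)$ the results leave exactly two first-order architectures.

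## 1. Introduction

Observers for invariant systems on Lie groups are widely used for attitude and pose estimation. General constructions for exact input measurements are given in [2, 3], and constant input biases are treated on $\mathsf{SO}(3)$ in [4] and on $\mathsf{SE}(3)$ in [5, 6]. Khosravian *et al.* [1] extended bias estimation to general Lie groups. They showed that the standard error cannot have autonomous dynamics unless the group is Abelian, and then obtained stability by a Lyapunov design. Later work achieves global convergence by hybrid switching [7] or by leaving the group [8], uses larger symmetry groups to model the bias [9], and characterizes the systems that admit synchronous models [10]. These works do not determine which bias estimators are stable.

The two gains in [1] have very different freedom. The gain of the group estimator may be non-symmetric and may depend on every available signal. The gain of the bias estimator is constant and symmetric, and acts on the differential of an invariant cost. The Lyapunov function requires these restrictions. It is natural to ask whether stability itself requires them.

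In this paper we answer this question for the linearized error dynamics of *admissible* observers. These are time-invariant, have no auxiliary states, have gains of sublinear growth in the input, are stable along all periodic trajectories, and are exponentially stable at one rest position. The bias estimator of [1] is the only admissible one exactly when the Lie algebra is simple (Theorem 5.1). This covers attitude estimation on $\mathsf{SO}(3)$ and homography estimation on $\mathsf{SL}(3)$. When the Lie algebra has proper ideals, several such estimators can be connected in cascade. Among the groups with compact Levi factor, we determine exactly those on which cascades are the only possibility (Theorem 5.3). They include the compact semisimple groups, $\mathsf{SE}(n)$ for $n\ge3$, and the extended pose groups.

The closest earlier results that we know come from adaptive systems theory. Kokotović, Riedle and Praly [11] relate the stability of slow adaptation to a signal-dependent positivity condition. Sethares and coauthors [12, 13] show that suitable inputs destabilize least mean square algorithms with a distorted regressor. Converse passivity theorems [14] deduce passivity from stability against all passive environments. We share with these works the idea of testing a design against many signals. Here, however, adaptation need not be slow, the gains are unknown functions, and the regressor is confined to the adjoint group, so the answer depends on the group. Our main tool is the invariant norm of switched systems theory [15, 16].

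Sections 2 and 3 fix the notation and the class of observers. Section 4 relates the error dynamics to a switched linear system. The main theorems are in Section 5, and Section 6 constructs the observers needed for their "only if" parts. Section 7 treats attitude and pose estimation, and Section 8 concludes. Three lemmas are proved in the Appendix.

## 2. Notations and Definitions

Throughout, $G$ is a connected real Lie group of positive dimension with Lie algebra $\mathfrak g$. Left and right translates of $u\in\mathfrak g$ are written $X[u]$ and $[u]X$. Vector spaces are finite-dimensional and carry a fixed basis, so that linear maps and bilinear forms are matrices. We write $H>0$ (resp. $H\ge0$) for symmetric positive definite (resp. semidefinite) matrices. Simple Lie algebras are non-Abelian by convention. We say that $G$ has *compact Levi factor* if the quotient of $\mathfrak g$ by its radical is compact or zero.

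The *complex factors* of a real representation $\rho\colon G\to\mathsf{GL}(V)$ are the composition factors of $V\otimes\mathbb C$. We denote by $\mathfrak A$ the linear span of $\rho(G)$, which is an algebra. A *submodule* is a $\rho(G)$-invariant subspace. The submodules of the adjoint representation are the ideals of $\mathfrak g$.

We will use the following *averaging property*. If $G_c\subset\rho(G)$ is a compact group and $\int_{G_c}kx\,dk=0$, then the convex cone generated by $\rho(G)x$ equals $\mathfrak Ax$. Indeed, a linear functional $\xi$ that is nonnegative on the orbit satisfies $\int\xi(Bkx)\,dk=0$ for all $B\in\rho(G)$, so it vanishes on the orbit. Here $x$ may be a vector or a matrix.

## 3. Problem Formulation

As in [1], the system is
$$\dot X=X[u],\qquad u_y=u+b,\qquad y=h(X,\mathring y),$$
where $b\in\mathfrak g$ is constant and $h$ is a right action. We adopt the observability condition of [1] that $\mathring y$ has trivial stabilizer. Then $X$ is a smooth function of $y$ on the orbit of $\mathring y$. Any time-invariant observer on $G\times\mathfrak g$ can be written as
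$$\dot{\hat X}=\hat X[u_y-\hat b]-\alpha(\hat X,y,\hat b,u_y),\qquad \dot{\hat b}=\beta(\hat X,y,\hat b,u_y).$$
The errors are $E=\hat XX^{-1}$ and $\delta=\hat b-b$. Our first assumption says that an exact estimate stays exact, whatever the input and the bias.

**(A1)** The maps $\alpha$ and $\beta$ are $C^2$ and vanish whenever $y=h(\hat X,\mathring y)$.

Fix $b$ and write $E=\exp\epsilon$. By (A1), the derivatives of $\alpha$ and $\beta$ with respect to $\hat b$ vanish at zero error. The linearized error dynamics are therefore
$$\begin{bmatrix}\dot\epsilon\\ \dot\delta\end{bmatrix}=\mathcal M\begin{bmatrix}\epsilon\\ \delta\end{bmatrix},\qquad \mathcal M=\begin{bmatrix}-A&-B\\ C&0\end{bmatrix},\tag{1}$$
with $B=\mathrm{Ad}_X$ and continuous *gains* $A(X,u)$ and $C(X,u)$.

Every smooth pair of gains occurs. To realize it, take a smooth map $\chi\colon G\to\mathfrak g$ that equals $\log$ near $I$, and put
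$$\alpha=[A(X,u_y-\hat b)\chi(E)]\hat X,\qquad \beta=C(X,u_y-\hat b)\chi(E).\tag{2}$$

We call an observer *admissible* if it satisfies (A1) and the following two assumptions.

**(A2)** [*growth*] $|A(X,u)|+|C(X,u)|=o(|u|)$ as $|u|\to\infty$, uniformly for $X$ in compact sets.

**(A3)** [*stability*] The zero error is Lyapunov stable along every smooth periodic trajectory $X(t)$. It is locally exponentially stable along at least one constant trajectory.

No uniformity over trajectories is required in (A3).

The observer of [1] is built from a right-invariant cost $\phi$ by setting $\alpha=K[\mathrm D_1\phi]$ and $\beta=\Gamma\circ T_IL_{\hat X}^*[\mathrm D_1\phi]$. If $H$ is the Hessian of $\phi$ at zero error, its gains are $A=KH$ and
$$C(X,u)=\Gamma\,\mathrm{Ad}_X^\top H,\qquad \Gamma>0\text{ and }H>0\text{ constant};\tag{3}$$
see [1, Section 5]. We call an observer *cost-generated* if (3) holds. Its linearization is then that of the formulas of [1] with $\phi=\frac12\chi(E)^\top H\chi(E)$ and $K=AH^{-1}$.

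We call an observer a *cascade* if all $A(X,u)$ and $C(X,u)$ preserve one chain of ideals $0=\mathfrak g_0\subset\dots\subset\mathfrak g_m=\mathfrak g$, and the maps induced on each $\mathfrak g_i/\mathfrak g_{i-1}$ satisfy $C_i=\Gamma_iB_i^\top H_i$ with constant $\Gamma_i,H_i>0$. The case $m=1$ is (3). Both definitions concern only the linearization, and the constants may depend on the fixed value of $b$.

**Example 3.1 (Pose estimation).** On $\mathsf{SE}(3)$, with angular components listed first,
$$\mathrm{Ad}_{(R,p)}=\begin{bmatrix}R&0\\ p_\times R&R\end{bmatrix}.$$
The translations form the only proper nonzero ideal. In a cascade with $m=2$, the attitude and gyro bias errors evolve, to first order, independently of the translational errors. □

## 4. Error Dynamics and Arbitrary Switching

Let $\rho$ be a representation on $V\neq0$, and let $\mathcal F$ be a set of matrices of the form (1) on $V\oplus V$ whose blocks $B$ range over $\rho(G)$. We call $\mathcal F$ a *stable family* if

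- every finite product of matrices $e^{t\mathcal M}$, with $t\ge0$ and $\mathcal M\in\mathcal F$, has spectral radius at most one, and
- some member of $\mathcal F$ has an invertible block $C$, denoted $C_*$.

If all $A$ and $C$ preserve a proper nonzero submodule $U$, the families induced on $U$ and $V/U$ are again stable. We write $\mathcal K$ for the convex cone generated by $\mathcal F$ and $\mathcal L$ for its linear span.

**Lemma 4.1.** *The matrices $\mathcal M(X,u)$ of an admissible observer form a stable family.* □

*Proof:* Consider smooth loops based at $I$ that are constant near their endpoints. Their transition matrices for (1) form a semigroup, whose closure we denote by $\mathcal S$. A Floquet multiplier outside the unit circle implies instability of the nonlinear error dynamics. By (A3) and continuity, every element of $\mathcal S$ has spectral radius at most one.

Take any smooth arc that is constant near its endpoints. Complete it to a loop using two fixed paths of the same kind, traversed $r$ times faster than their nominal speed. By (A2), the integral of $|\mathcal M|$ over these two paths is $o(r)/r$. Letting $r\to\infty$ shows that the transition matrix of the arc lies in $\mathcal S$.

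Apply this to $X\exp(\sigma(t)u)$, $0\le t\le\tau$, where $\sigma(0)=0$ and $\dot\sigma\in[0,1]$ is a smooth cutoff tending to one almost everywhere. The limiting transition matrix is $I+\tau\mathcal M(X,u)+o(\tau)$. Taking powers as $\tau\to0$ gives $e^{t\mathcal M(X,u)}\in\mathcal S$.

Finally, (A3) provides a Hurwitz matrix $\mathcal M(X,0)$. Its block $C$ is invertible because
$$\det(-\mathcal M)=\det B\,\det C.\tag{4}$$
■

The next lemma is a form of a known result [15, 16, 17]. We include the short proof.

**Lemma 4.2.** *Let $W$ be a maximal proper subspace of $V\oplus V$ invariant under a stable family. There is a seminorm $\nu$ with kernel $W$ such that $\nu(e^{t\mathcal M}z)\le\nu(z)$ for all $z$, all $t\ge0$ and all $\mathcal M\in\mathcal K$. The seminorm $\mu(\delta):=\nu(0,\delta)$ is not zero.* □

*Proof:* The products of exponentials induce an irreducible semigroup on $(V\oplus V)/W$. By Wedderburn's theorem its span is a simple algebra. The form $\mathrm{tr}(SS')$ is nondegenerate on this algebra, since its kernel is an ideal not containing $I$.

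Choose a basis $S_i$ of the algebra inside the semigroup. For $S$ in the semigroup we have $|\mathrm{tr}(SS_i)|\le2\dim V$, so the semigroup is bounded. Put $\nu(z)=\sup_S|S\bar z|$, where $\bar z$ is the class of $z$. This proves the inequality on $\mathcal F$, and the Lie product formula extends it to $\mathcal K$.

If $W$ contained $0\oplus V$, it would also contain all vectors $\mathcal M(0,\delta)=(-B\delta,0)$ and would not be proper. ■

**Proposition 4.3.** *Consider a stable family on $V$. Assume that*

*(a) a compact subgroup of $\rho(G)$ fixes no nonzero vector;*

*(b) every complex factor of $V$ has dimension at least three.*

*Then either all $A$ and $C$ preserve one proper nonzero submodule, or $C=\Gamma B^\top H$ throughout the family, with constant $\Gamma,H>0$.* □

*Proof:* We use the following algebraic lemma, which is proved in the Appendix.

**Lemma 4.4.** *Assume (b), and let $N\mapsto B_N$ be a linear map from a vector space onto $\mathfrak A$.*

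*(i) A bilinear form with $f(x,Bx)=0$ for all $x\in V$ and $B\in\mathfrak A$ is zero.*

*(ii) Let $f_N$ be bilinear forms, linear in $N$, with $f_N(x,B_{N'}x)=f_{N'}(x,B_Nx)$ for all $x,N,N'$. Then $f_N(x,x')=(B_Nx)^\top Hx'$ for one symmetric matrix $H$.*

*(iii) Let $\psi_N$ be row vectors, linear in $N$, with $\psi_NB_{N'}=\psi_{N'}B_N$ for all $N,N'$. Then all $\psi_N$ vanish.* □

*Step 1: an invariant inner product.* By (a) and the averaging property with $x=I$, the blocks $B$ of $\mathcal K$ fill $\mathfrak A$. Take an interior point of $\mathcal K$ in $\mathcal L$ and add an element of $\mathcal K$ with the opposite block $B$. This gives an interior point $\mathcal M_0$ with $B_0=0$.

On the normed space $(V\oplus V)/W$ define
$$\Pi=\lim_{T\to\infty}\frac1T\int_0^Te^{t\mathcal M_0}\,dt .$$
This is a nonexpansive projection onto $F:=\ker\mathcal M_0$, and $\Pi\mathcal M_0=\mathcal M_0\Pi=0$. The space $F$ contains the classes of all vectors $(0,\delta)$.

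For small $N\in\mathcal L$ and $s\geq0$, the map $S_s(N)=e^{s(\mathcal M_0+N)}$ is nonexpansive. On $F$ we have
$$\Pi S_s(N)=I+s\Pi N+\tfrac{s^2}2\Pi N^2+O(s^3),\tag{5}$$
$$\Pi S_s(N_1)S_s(N_2)S_s(-N_1)S_s(-N_2)=I+s^2\Pi[N_1,N_2]+O(s^3).$$
The matrix $\mathcal M_0$ drops out because every factor in a product of length at most two is first or last.

If $I+hY+o(h)$ is nonexpansive as $h\downarrow0$, taking powers shows that $e^{tY}$ is nonexpansive for $t\ge0$. We may replace $N$ by $-N$ and exchange $N_1$ with $N_2$. Hence $\Pi N$ and $\Pi[N_1,N_2]$ generate isometries of $F$.

The isometry group of $F$ is compact, so it preserves an inner product $\langle\cdot,\cdot\rangle$. Define the positive semidefinite form $q(z,z')=\langle\Pi\bar z,\Pi\bar z'\rangle$ on $V\oplus V$. For $\bar z\in F$ and, by homogeneity, all $N,N_1,N_2\in\mathcal L$,
$$q(z,Nz)=0,\qquad q(z,[N_1,N_2]z)=0.\tag{6}$$

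*Step 2: the form of $C$.* Put $z=(0,\delta)$ in the first identity. Lemma 4.4(i) shows that the two summands of $V\oplus V$ are $q$-orthogonal. Write $q=\mathrm{diag}(P',P)$.

If $(\epsilon,\delta)\in W$, then $\delta^\top P\delta=0$, which means that $(0,\delta)\in W$. Thus $W=U'\oplus U$, with $U\ne V$. Invariance of $W$ gives
$$BU\subset U',\qquad AU'\subset U',\qquad CU'\subset U.$$
Taking $B=I$ and $C=C_*$ shows that $U'=U$. If $U\ne0$, the first alternative holds.

Suppose from now on that $U=0$. Then $W=0$ and $P>0$. At $z=(0,\delta)$, the second identity in (6) reads
$$\delta^\top P(C_1B_2-C_2B_1)\delta=0.$$
Lemma 4.4(ii) gives $PC=B^\top H$ on $\mathcal L$, with $H$ symmetric. Put $\Gamma=P^{-1}$. Since $C_*$ is invertible, so is $H$.

*Step 3: positivity of $H$.* We now know that $C_0=0$, so $F=\ker A_0\oplus V$. Let $Q$ be the form $\mathrm{diag}(H,P)$, and for $N\in\mathcal L$ put $\Sigma=HA+A^\top H$. Polarizing the identities (6) at $(x,0)$ and $(0,\delta)$, with $x\in\ker A_0$, gives
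$$x^\top(H-P')B\delta=0,\qquad x^\top(\Sigma_1B_2-\Sigma_2B_1)\delta=0.$$
The first equation shows that $q(z,\cdot)=Q(z,\cdot)$ for $z\in F$. The second, with Lemma 4.4(iii), shows that $x^\top\Sigma=0$.

For $z=(\epsilon,\delta)$ and $z'=(\epsilon',\delta')$, direct computation gives
$$Q(z,Nz')+Q(Nz,z')=-\epsilon^\top\Sigma\epsilon',$$
and this vanishes when $z\in F$. Consequently,
$$\langle z,\Pi N^2z'\rangle=-Q(Nz,Nz')\qquad(z,z'\in F),\tag{7}$$
so $\Pi N^2$ is self-adjoint on $F$.

Let $J=\Pi N|_F$, which is skew-adjoint. Multiplying (5) by the isometry $e^{-sJ}$ gives the nonexpansive map $I+\frac{s^2}2(\Pi N^2-J^2)+O(s^3)$. The self-adjoint operator $\Pi N^2-J^2$ therefore has no positive eigenvalue. Since $J^2$ is negative semidefinite, so is $\Pi N^2$. Equation (7) with $z=z'=(0,\delta)$ and $B=I$ now gives $H\ge0$. As $H$ is invertible, $H>0$. ■

## 5. Structure of Stable Observers

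**Theorem 5.1.** *Every admissible observer on $G$ is cost-generated if and only if $\mathfrak g$ is simple.* □

*Proof:* The "only if" part is Proposition 6.2(a) below. Suppose that $\mathfrak g$ is simple and consider the stable family of Lemma 4.1.

Either $\mathfrak g\otimes\mathbb C$ is simple, or $\mathfrak g$ is a complex simple algebra regarded as real [18]. In the second case, the complex factors have dimension at least three and a compact real form fixes no nonzero vector, so Proposition 4.3 gives (3).

In the first case, hypothesis (a) of that proposition can fail, as it does for $\mathfrak{sl}(2,\mathbb R)$. We use a local argument instead. For any stable family, let $\Omega$ be the open set of all $\delta$ for which $0$ is interior to the convex hull of $\rho(G)\delta$. Say that $\lambda$ *supports* $\mu$ at $\delta$ if $\lambda^\top x\le\mu(x)$ for all $x$, with equality at $x=\delta$. Such a $\lambda$ always exists. The next lemma is proved in the Appendix.

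**Lemma 5.2.** *If $\lambda$ supports $\mu$ at $\delta\in\Omega$, there is a matrix $H_{\delta,\lambda}\ge0$ such that, throughout the family,*
$$C^\top\lambda=H_{\delta,\lambda}B\delta.\tag{8}$$
*If $A$ is constant on the family, then also $H_{\delta,\lambda}A+A^\top H_{\delta,\lambda}\ge0$.* □

The vectors fixed by a maximal compact subgroup of $\mathrm{Ad}(G)$ form a space of dimension at most one [18, Chapter VIII]. By the averaging property and simplicity, $\Omega$ therefore contains a hyperplane with the origin removed. The set $\Omega'=\{\delta\in\Omega:\mu(\delta)>0\}$ is open and dense in $\Omega$. By Burnside's theorem, $\mathfrak A$ consists of all $n\times n$ matrices, where $n=\dim\mathfrak g\ge3$.

*Factorization.* Choose a basis $\delta_1,\dots,\delta_n$ in $\Omega'$ and a vector $\delta_0=\sum c_i\delta_i\in\Omega'$ with all $c_i\ne0$. Choose supporting vectors $\lambda_i$ and corresponding matrices $H_i$. Each $H_i$ is nonzero because $C_*^\top\lambda_i\ne0$.

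If $\sum_{i\ge1}d_i\lambda_i=0$, then (8) gives $\sum d_iH_iB\delta_i=0$ for all $B\in\mathfrak A$. The vectors $B\delta_i$ can be prescribed independently, so all $d_i$ vanish. Thus $\lambda_1,\dots,\lambda_n$ is a basis.

Write $\lambda_0=\sum d_i\lambda_i$. The same argument gives $d_iH_i=c_iH_0$, so all $d_i\ne0$. Define $H=H_0$ and $\Gamma^\top\lambda_i=(c_i/d_i)\delta_i$. Then (8) yields $C=\Gamma B^\top H$. Invertibility of $C_*$ shows that $H>0$ and that $\Gamma$ is invertible.

*Symmetry of $\Gamma$.* Let $\lambda$ support $\mu$ at $\delta\in\Omega'$. By (8), every matrix that annihilates $\delta$ annihilates $\Gamma^\top\lambda$. Thus
$$\Gamma^\top\lambda=\kappa\delta,\qquad H_{\delta,\lambda}=\kappa H,\qquad\kappa>0.\tag{9}$$
If $Y=\Gamma S$ with $S$ skew-symmetric, it follows that $\lambda^\top Y\delta=0$. While $e^{tY}\delta$ stays in $\Omega'$, the locally Lipschitz function $\mu(e^{tY}\delta)$ is therefore touched from below, at each time, by a smooth function with zero derivative. Hence it is constant.

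For two such matrices $Y_i=\Gamma S_i$ and small $s$, we obtain
$$\lambda^\top e^{sY_1}e^{sY_2}e^{-sY_1}e^{-sY_2}\delta\le\mu(\delta)=\lambda^\top\delta.$$
Expanding to second order and exchanging the indices gives
$$0=\lambda^\top[Y_1,Y_2]\delta=-\kappa\,(S_1\delta)^\top(\Gamma-\Gamma^\top)(S_2\delta).$$
So the form $\Gamma-\Gamma^\top$ vanishes on $\delta^\perp$ for every $\delta\in\Omega'$. Since $n\ge3$, any two vectors of the basis dual to $\delta_1,\dots,\delta_n$ lie in a common $\delta_k^\perp$. Hence $\Gamma=\Gamma^\top$.

*Positivity of $\Gamma$.* By (9), $\kappa\,\delta^\top\Gamma^{-1}\delta=\mu(\delta)>0$ on $\Omega'$. Thus $\Gamma^{-1}$ is positive semidefinite on a hyperplane and has at most one negative eigenvalue. No member of the family has a positive eigenvalue, so (4) gives $(\det B)^2\det\Gamma\det H\ge0$. Therefore $\det\Gamma>0$, and $\Gamma>0$. ■

**Theorem 5.3.** *Suppose that $G$ has compact Levi factor. Every admissible observer on $G$ is a cascade if and only if the adjoint representation has no complex factor of dimension one or two.* □

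*Proof:* The "only if" part is Proposition 6.2(b) below. If there is no one-dimensional factor, then $\mathfrak g=[\mathfrak g,\mathfrak g]$. The radical then acts as zero in every irreducible representation [19, Chapter I, §5.3]. Each complex factor is thus a nontrivial irreducible representation of a Levi subgroup. This subgroup is compact and fixes no nonzero vector in any subquotient of $\mathfrak g$.

Proposition 4.3 therefore applies to every nonzero subquotient. Apply it to the family of Lemma 4.1. Whenever it produces an invariant submodule, apply it again to the submodule and to the quotient. Induction on dimension gives the chain of ideals. ■

The condition of Theorem 5.3 holds for compact semisimple groups, for $\mathsf{SO}(n)\ltimes(\mathbb R^n)^k$ with $n\ge3$, and for products of these groups. It fails for solvable groups such as $\mathsf{SE}(2)$, and for $\mathsf{SU}(2)\ltimes\mathbb C^2$.

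The remaining gain condition in [1] is positivity of $K$. We recover its non-strict form when $A$ is constant, as it is for an equivariant innovation that depends only on $\hat X$ and $y$.

**Proposition 5.4.** *Consider a stable family with constant $A$ and with $C=\Gamma B^\top H$, where $\Gamma,H>0$. Suppose that $\Omega\neq\emptyset$ and that $V$ is not a direct sum of two nonzero submodules. Then $K=AH^{-1}$ satisfies $K+K^\top\ge0$. In particular, this holds for admissible observers with constant $A$ when $\mathfrak g$ is simple.* □

*Proof:* Take $\delta\in\Omega$ with $\mu(\delta)>0$ and a supporting vector $\lambda$. By (8), the matrix $T=H^{-1}H_{\delta,\lambda}$ maps $B\delta$ to $B\Gamma\lambda$. Since the vectors $B\delta$ span $V$, it commutes with $\rho(G)$.

The matrix $T$ is nonzero and diagonalizable with nonnegative eigenvalues. Its eigenspaces are submodules, so it is a positive scalar. Lemma 5.2 now gives $H(K+K^\top)H=HA+A^\top H\ge0$. For simple $\mathfrak g$, the averaging property gives $\Omega\ne\emptyset$ in both cases of the proof of Theorem 5.1. ■

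## 6. Constructing Other Stable Observers

We need the following variant of the standard adaptive stability result [20] used in [1]. Its proof is in the Appendix.

**Lemma 6.1.** *Given $\Gamma,H>0$ and $L\ge1$, there is $\eta>0$ with the following property. For every $\omega\ge1$, system (1) is uniformly exponentially stable if at all times*
$$|A|,|B|,|B^{-1}|\le L,\quad|\dot B|\le\omega,\quad HA+A^\top H\ge L^{-1}I,\quad|C-\Gamma B^\top H|\le\eta/\omega.$$
□

**Proposition 6.2.**

*(a) If $\mathfrak g$ is not simple, some admissible observer is not cost-generated.*

*(b) If $G$ has compact Levi factor and the adjoint representation has a complex factor of dimension one or two, some admissible observer is not a cascade.*

*In both cases the gains can be chosen independent of $u$, with (1) exponentially stable whenever $X$ stays in a compact set and $u$ is bounded.* □

*Proof:* We take $A=I$ and realize the gains by (2). Recall that a block triangular linear system with bounded coefficients is uniformly exponentially stable if its diagonal blocks are. We first construct two such blocks.

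*A trivial block.* Let $V=\mathbb R$ and $B=1$. By Lemma 6.1 with $\omega=1$, any smooth nonconstant function $C(X)$ that is uniformly close to $1$ gives uniform exponential stability.

*A quaternionic block.* Let $V=\mathbb H$, and let $B$ range over left multiplications by unit quaternions. Choose a symmetric real-linear map $S$ on $\mathbb H$ that is not scalar and satisfies $I\le S\le2I$. With $s=S(B)$ and $\gamma=1/16$, consider
$$\dot\epsilon=-\epsilon-B\delta,\qquad\dot\delta=\gamma\bar s\epsilon,\tag{10}$$
where the bar denotes quaternion conjugation. Here $\det C=\gamma^4|S(B)|^4$ is not constant.

Let $w$ solve $\dot w=-w-B-\gamma w\bar sw$ with $w(0)=0$. At $|w|=2$ the derivative of $|w|$ is at most $-1/2$, so $|w|\le2$ for all time. For $\zeta=\epsilon-w\delta$, equations (10) become
$$\dot\zeta=-\zeta-\gamma w\bar s\zeta,\qquad\dot\delta=\gamma\bar sw\delta+\gamma\bar s\zeta.$$
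The first equation decays at rate at least $3/4$. The homogeneous part of the second satisfies $\frac d{dt}\log|\delta|=\gamma\langle S(B),w\rangle$. By symmetry of $S$,
$$\langle S(B),w\rangle+\frac d{dt}\frac{\langle Sw,w\rangle}2=-\langle Sw,w\rangle-\gamma\langle Sw,w\bar sw\rangle\le-\frac{|w|^2}2.$$
If $\dot B$ is bounded, there is $c>0$ with
$$\frac d{dt}\langle w,B\rangle\le-1+c|w|\le-\frac12+\frac{c^2}2|w|^2.$$
Hence $\int_{t_1}^{t_2}|w|^2dt\ge c^{-2}(t_2-t_1-8)$. Since $w$ is bounded, (10) is uniformly exponentially stable.

*Part (a).* If $\dim\mathfrak g=1$, use the trivial block. Otherwise $\mathfrak g$ has a proper nonzero ideal. In an adapted basis take
$$\mathrm{Ad}_X=\begin{bmatrix}B_1&0\\ *&B_2\end{bmatrix},\qquad C=\begin{bmatrix}B_1^\top&0\\ D&B_2^\top\end{bmatrix},$$
with a constant $D\ne0$. Lemma 6.1 applies to both diagonal subsystems. At $X=I$ the matrix $C$ is not diagonalizable, whereas every product $\Gamma H$ with $\Gamma,H>0$ is.

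*Part (b).* We claim that a real composition series of $\mathfrak g$ has a trivial or a quaternionic factor. If $\mathfrak g\ne[\mathfrak g,\mathfrak g]$, there is a trivial one. Otherwise, as in the proof of Theorem 5.3, the complex factors are irreducible representations of a compact connected semisimple group. In dimension one such a representation is trivial. In dimension two its image is $\mathsf{SU}(2)$, and the corresponding real irreducible representation is $\mathbb H$.

In a basis adapted to the series, take $C$ block diagonal. Use the block constructed above on this factor and $C_i=B_i^\top$ on the others. All diagonal subsystems are uniformly exponentially stable. The ratio $\det C/\det\mathrm{Ad}_X$ is not constant, whereas for a cascade it equals $\prod_i\det\Gamma_i\det H_i$. ■

**Remark 6.3.** The bound $o(|u|)$ in (A2) cannot be relaxed to $O(|u|)$. Following the idea of the direct complementary filter [4], take
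$$A=I-\mathrm{Ad}_X\mathrm{ad}_u\mathrm{Ad}_X^{-1},\qquad C=c(u)\mathrm{Ad}_X^{-1},$$
with $c$ smooth, nonconstant and uniformly close to $1$. For $\epsilon'=\mathrm{Ad}_X^{-1}\epsilon$ we obtain $\dot\epsilon'=-\epsilon'-\delta$ and $\dot\delta=c\epsilon'$. Thus (A3) holds on every $G$. The observer is not a cascade, because $\det C$ depends on $u$.

It also matters that (A3) includes trajectories of every finite speed. By Lemma 6.1, on a compact group and with $A$ bounded and $K+K^\top$ uniformly positive definite, a small deviation $\theta$ from (3) is harmless up to speeds of order $1/\theta$. □

## 7. Example: Attitude and Pose Estimation

On $\mathsf{SO}(3)$, consider a complementary filter whose integral gain is scheduled on the rotation rate. Its gains are $A=kI$ and $C=\gamma(u)R^\top$, where $k>0$, $\gamma$ is smooth and bounded, and $\gamma(0)>0$. The filter is exponentially stable at rest. By Theorem 5.1, it is unstable along some periodic motion unless $\gamma$ is constant.

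Such a motion is easy to describe if adaptation is switched off at high rates. Make a quick half turn about $e_3$, then spin about $e_1$ above the switching rate for many full turns. Along $e_1$, the errors obey $\dot\epsilon=-k\epsilon+\delta$ and $\dot\delta=0$, so $\epsilon$ approaches $\delta/k$. Undo the half turn and rest for a short time $\tau$. In the limit of quick half turns and a long spin, the cycle has the multiplier $1+\gamma(0)\tau/k+O(\tau^2)>1$.

For pose estimation, partition $A$ and $C$ as in Example 3.1.

**Proposition 7.1.** *Every admissible observer on $\mathsf{SE}(3)$ satisfies one of the following, with constant symmetric positive definite matrices $\Gamma,H$ or $\Gamma_i,H_i$.*

*(a) $C=\Gamma\,\mathrm{Ad}_{(R,p)}^\top H$.*

*(b) $A_{12}=C_{12}=0$ and $C_{ii}=\Gamma_iR^\top H_i$ for $i=1,2$.*

*If $A$ is constant, the symmetric part of $HA$ in case (a), or of each $H_iA_{ii}$ in case (b), is positive semidefinite. Conversely, an observer satisfying (A1), (A2) and either (a) or (b) is admissible if these symmetric parts are positive definite at every $(X,u)$.* □

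*Proof:* Both complex factors have dimension three, and the translations are the only proper nonzero ideal. Theorem 5.3 gives the two cases.

The modules $\mathfrak{se}(3)$ and $\mathbb R^3$ are indecomposable, and each is generated by one vector. The subgroup $\mathsf{SO}(3)$ fixes no nonzero vector in either. The averaging property gives $\Omega\ne\emptyset$, so Proposition 5.4 applies.

For the converse, apply Lemma 6.1 along each periodic trajectory, to the whole system in case (a) and to its two diagonal subsystems in case (b). ■

Case (a) contains the constant-gain pose observer of [1, Section 7]. In case (b), the couplings $A_{21}$ and $C_{21}$ are free apart from (A1) and (A2). The observer of [5] has a gain that is linear in the angular velocity, so it lies outside (A2).

## 8. Conclusion

For time-invariant observers without auxiliary states and with sublinear gains, the stability requirement (A3) forces the bias estimator of [1], to first order, exactly on the groups with simple Lie algebra. On groups with compact Levi factor, it forces a cascade of such estimators exactly when all complex factors of the adjoint representation have dimension at least three. We have not obtained an exact cascade criterion for general groups with noncompact Levi factor, although Proposition 4.3 gives a sufficient condition there. Observers with auxiliary states, such as Riccati observers, are not covered.

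## APPENDIX

### Proof of Lemma 4.4

The hypotheses are polynomial identities, so we may complexify. By (b), the quotient of $\mathfrak A$ by its radical is then a product of full matrix algebras of size at least three. Lifting idempotents gives orthogonal idempotents $e_1+e_2+e_3=I$, each nonzero in every one of these matrix algebras. Thus $\mathfrak Ae_i\mathfrak A=\mathfrak A$ and $\mathfrak Ae_iV=V$, where products denote linear spans. Any conjugate triple has the same properties. This use of idempotents is standard in the study of multipliers [21].

*Part (i).* We prove a stronger statement: if $f(x,Bx)=0$ for all $B\in\mathfrak A$ and all $x\in\ker e_i$, then $f(x,\cdot)=0$ for $x\in\ker e_i$.

Let $\{i,j,k\}=\{1,2,3\}$, $x\in e_jV$, $x'\in e_kV$ and $B\in\mathfrak Ae_k$. Polarization gives $f(x,Bx')=-f(x',Bx)=0$. The vectors $Bx'$ span $V$, which proves the statement. Applying it for each $i$ gives (i).

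*Part (ii).* If $B_N\in\mathfrak Ae_i$, the hypothesis and the statement just proved give $f_N(x,\cdot)=0$ for $x\in\ker e_i$. In particular, $B_N=0$ implies $f_N=0$, so we may index the forms by $a=B_N$. Decomposing $a=\sum_jae_j$ gives $f_{ae_i}(x,x')=f_a(e_ix,x')$.

The set
$$\mathfrak B=\{c\in\mathfrak A:\ f_{ac}(x,x')=f_a(cx,x')\text{ for all }a,x,x'\}$$
is therefore a subalgebra containing all conjugates of the $e_i$. For $c\in e_j\mathfrak Ae_i$ with $j\ne i$, we have $(I+c)e_i(I+c)^{-1}=e_i+c$, so $c\in\mathfrak B$. Also $e_i\mathfrak Ae_i=(e_i\mathfrak Ae_j)(e_j\mathfrak Ae_i)$. Hence $\mathfrak B=\mathfrak A$, and the required formula holds with $H$ the real matrix of $f_I$.

The hypothesis now gives $x^\top(H-H^\top)Bx=0$ for all $x$ and $B$. By (i), $H$ is symmetric.

*Part (iii).* Suppose that $B_N\in\mathfrak Ae_i$ and choose $j\ne i$. Multiplying the hypothesis on the right by $e_j$ gives $\psi_N\mathfrak Ae_j=0$, so $\psi_N=0$. Every $N$ is a sum of three elements of this kind. ■

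### Proof of Lemma 5.2

By the Hahn–Banach theorem, extend $\lambda$ from $0\oplus V$ to a linear functional $\ell\le\nu$. Put $z=(0,\delta)$. For $\mathcal M_1,\dots,\mathcal M_m\in\mathcal K$ and $s\ge0$,
$$\ell(e^{s\mathcal M_m}\cdots e^{s\mathcal M_1}z)\le\nu(z)=\ell(z).\tag{11}$$
The first-order term gives $\ell(B\delta,0)\ge0$ for every $\mathcal M\in\mathcal K$. The vectors $B\delta$ fill $V$, so $\ell$ vanishes on $V\oplus0$.

Put $v_i=B_i\delta$ and $c_i=C_i^\top\lambda$. The second-order term of (11) gives
$$\frac12\sum_ic_i^\top v_i+\sum_{j<i}c_i^\top v_j\ge0.\tag{12}$$
The pairs $(v,c)$ obtained from $\mathcal K$ form a convex cone that projects onto $V$. If it contains $(0,c_0)$, apply (12) to $(v,c)$ followed by $(0,tc_0)$ and let $t\to\infty$. This gives $c_0^\top v\ge0$ for all $v$, so $c_0=0$.

If $(v,c)$ and $(v,c')$ lie in the cone, adding a pair $(-v,c'')$ now shows that $c=-c''=c'$. The cone is thus the graph of an additive, positively homogeneous map, that is, of a linear map $\hat H=H_{\delta,\lambda}$.

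For $m=1$, (12) gives $v^\top\hat Hv\ge0$. For the sequence $v,w,-v,-w$ it gives $v^\top\hat Hw\ge w^\top\hat Hv$. Exchanging $v$ and $w$ shows that $\hat H$ is symmetric. This proves (8).

Now suppose that $A$ is constant. For small $v$, choose $\mathcal M_1,\mathcal M_2$ in the convex hull of $\mathcal F$ with $B_1\delta=v=-B_2\delta$. Starting at $z$, apply each for time $s$, and denote the solution by $(\epsilon(t),\delta+d(t))$. Then
$$\epsilon(t)=-\min(t,2s-t)v+O(s^2),\qquad d(t)=O(s^2).$$
By (8),
$$\frac d{dt}\Big(\lambda^\top d+\frac12\epsilon^\top\hat H\epsilon\Big)=-\epsilon^\top\hat HA\epsilon-\epsilon^\top\hat HBd.$$
Integration gives $\lambda^\top d(2s)=-\frac23s^3v^\top\hat HAv+O(s^4)$. The left side is nonpositive by (11). Hence $v^\top\hat HAv\ge0$. ■

### Proof of Lemma 6.1

For small $\eta\le1$, the function
$$\mathcal V=\epsilon^\top H\epsilon+\delta^\top\Gamma^{-1}\delta+\eta\omega^{-2}\epsilon^\top B\delta$$
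is uniformly comparable to $|\epsilon|^2+|\delta|^2$. Along (1),
$$\dot{\mathcal V}\le-(L^{-1}-c\eta)|\epsilon|^2+c\eta\omega^{-1}|\epsilon||\delta|-\eta\omega^{-2}L^{-2}|\delta|^2,$$
where $c$ depends only on $\Gamma$, $H$ and $L$. The right side is negative definite when $c^2\eta<4L^{-2}(L^{-1}-c\eta)$. This holds for small $\eta$, independently of $\omega$. ■
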